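# Robust Training of Monotone Lipschitz Neurons Without a Small Gain Condition: A Multiscale Dissipation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the worst-case training of a perceptron with $M$ weights from noisy reference signals. Each sample is normalized by its input energy, as in the feedback analysis of Rupp and Sayed. For every nondecreasing Lipschitz activation function, we construct a causal predictor whose $l_2$ gain, from the initial weight error and the noise to the output error, is $O((\ln M\ln\ln M)^{1/4})$. The bound holds for all inputs, weight vectors, noise sequences and training lengths, and it needs no lower bound on the slope. If the activation is also nonconstant and bounded on at least one side, as the sigmoid and the rectifier are, then every deterministic causal predictor has gain $\Omega((\ln M)^{1/4})$. For the same activations, the perceptron learning algorithm has gain $\Omega(\sqrt M)$ under every step-size rule. The upper bound extends to output feedback networks with known initial state and nonincreasing sample weights, with an extra factor that depends on the feedback filter and with no positive-realness condition. The predictor is not claimed to be computationally efficient.**

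***Index Terms*—Dissipation, dynamic networks, $H^\infty$ estimation, $l_2$-stability, lower bounds, mutual information, perceptron learning.**

## I. Introduction

A neuron that is trained on line must predict each output before it sees the corresponding reference signal, and the references are usually corrupted by noise or modeling errors. The training scheme is robust if the energy of its prediction errors never exceeds a fixed multiple of the energy of the disturbances. For a linear neuron the best multiple is one, and the LMS algorithm attains it [2].

Rupp and Sayed [1] treated nonlinear neurons by writing the perceptron learning algorithm (PLA) as a lossless system in a feedback loop. Their main result bounds the error by a factor $1/(1-\Delta(N))$ times the disturbance, where $\Delta(N)$ is the gain of the feedback path. This number depends on the slopes of the activation function along the training trajectory. For the sigmoid it can be arbitrarily close to one, and for the rectifier it can equal one. Their result for dynamic networks requires, in addition, a positive-realness condition.

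Other analyses of nonlinear neurons fall into four groups.

1) Backpropagation is locally $H^\infty$-optimal [3]. Global, infinite-dimensional $H^\infty$ estimators for neural networks are described in [4].
2) Gradient methods satisfy global bounds when the squared error is replaced by a loss matched to the activation [5] or by a Bregman-type expression [6].
3) Without noise, the squared output errors have a bounded sum, independently of the dimension [7], [8]. The authors of [8] ask for an extension of their framework that depends linearly on the loss of the best model. General regret bounds allow noise but grow with the training length [9], [10].
4) Constant-factor guarantees are known for independent samples, under assumptions on the input distribution [11], [12].

We are not aware of earlier work that finds the growth of the best uniform gain for a saturating neuron. In this paper we determine it to within a factor $(\ln\ln M)^{1/4}$. We use the normalization of [1] and measure the error at the output of the neuron. The results are as follows.

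1) Every nondecreasing Lipschitz activation admits a gain of order $(\ln M\ln\ln M)^{1/4}$, with no condition on the trajectory (Theorem 1 and Corollary 1).
2) If the activation is also nonconstant and bounded on one side, no deterministic algorithm has a gain of smaller order than $(\ln M)^{1/4}$ (Theorem 2). The PLA cannot do better than order $\sqrt M$ (Lemma 1).
3) Output feedback networks with known initial state can be trained robustly for every feedback filter, provided the sample weights are nonincreasing (Theorem 3).

Several of our tools are borrowed. The accumulated cost of Section III is the information state of nonlinear $H^\infty$ theory [13]. The link between on-line prediction and the Jensen gap of a concave functional appears in [14]. Gaussian-smoothed entropies are used in [15], and mutual information is chained over scales in [16]. The doubling argument is standard [17], and the regressor of Section VII is the series-parallel one of [18]. The main new steps are the one-sided multiscale estimate of Section IV, through which monotonicity is exploited, and the construction of Section VI.

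### A. Notation

Boldface letters denote vectors. Inputs are rows, weight vectors are columns, and $\|\cdot\|$ is the Euclidean norm. We write $z_+=\max(z,0)$ and use $1[\cdot]$ for an indicator. The symbols $\xi,\xi'$ denote independent standard Gaussian variables, and $\boldsymbol\xi$ denotes a standard Gaussian vector. The letter $c$ stands for absolute constants that may change from line to line. We take $M\ge16$, so that $\ln\ln M\ge1$. The upper bounds cover smaller dimensions by padding with zeros.

## II. The Perceptron

Throughout, $f:\mathbb R\to\mathbb R$ is nondecreasing and Lipschitz with constant $L>0$. The data obey

$$d(i)=y(i)+v(i),\qquad y(i)=f[\mathbf u_i\mathbf w],\qquad i\ge0, \tag{1}$$

where $\mathbf w\in\mathbb R^M$ is unknown. No statistical assumption is made on the inputs $\mathbf u_i$ or the noise $v(i)$.

We call $f$ *saturating* if it is nonconstant and is bounded below or bounded above. Examples are the sigmoid, the hyperbolic tangent, the rectifier $z_+$ and the softplus $\ln(1+e^z)$. Replacing $f[z]$ by $-f[-z]$ gives an equivalent problem. After this replacement, if necessary, a saturating $f$ is bounded below and has a point $z_1>0$ with

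$$0<g_0:=f[z_1]-f[0]\ \le\ g_1:=f[z_1]-\inf f<\infty. \tag{2}$$

Indeed, if $f$ is bounded below and no such point exists, then $f$ is constant on $[0,\infty)$, and its reflection satisfies (2). Saturation is needed only for the lower bounds.

### A. Training Algorithms

An *algorithm* is a deterministic rule that computes a prediction $\hat y(i)$ from $\mathbf u_0,\dots,\mathbf u_i$ and $d(0),\dots,d(i-1)$. The PLA is the special case

$$\hat y(i)=f[\mathbf u_i\mathbf w_{i-1}],\qquad \mathbf w_i=\mathbf w_{i-1}+\mu(i)\mathbf u_i^T\big(d(i)-\hat y(i)\big).$$

We take the initial guess to be zero, so that $\mathbf w$ is also the initial weight error.

### B. Error Measures

The output error is $e(i)=y(i)-\hat y(i)$. A sequence of positive sample weights $\lambda(i)$ is *admissible* if $\lambda(i)$ is known before the $i$th prediction and $\lambda(i)\|\mathbf u_i\|^2\le1$. We write

$$\|e\|_\lambda^2=\sum_{i=0}^N\lambda(i)e(i)^2 .$$

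The principal choice, for nonzero inputs, is the normalization $\bar\mu(i)=1/\|\mathbf u_i\|^2$ of [1]. For bounded inputs, a constant weight is also admissible.

### C. Robustness Issues

Let $e_a(i)=\mathbf u_i(\mathbf w-\mathbf w_{i-1})$. The bound of [1, eq. (14)] for the PLA reads

$$\|e_a\|_{\bar\mu}\le\frac{\|\mathbf w\|+\max_{i\le N}\frac{\mu(i)}{\bar\mu(i)}\,\|v\|_{\bar\mu}}{1-\Delta(N)},\qquad \Delta(N)=\max_{i\le N}\Big|1-f'[\eta(i)]\frac{\mu(i)}{\bar\mu(i)}\Big|, \tag{3}$$

provided $\Delta(N)<1$. Here $\eta(i)$ lies between $\mathbf u_i\mathbf w$ and $\mathbf u_i\mathbf w_{i-1}$. Since $|e(i)|\le L|e_a(i)|$, this also bounds the output error. We seek instead constants $C$ and $\gamma$, fixed in advance, such that

$$\|e\|_\lambda^2\le CL^2\|\mathbf w\|^2+\gamma^2\|v\|_\lambda^2\qquad\text{for all }N,\ \mathbf w,\ \{\mathbf u_i\},\ \{v(i)\}. \tag{4}$$

The passage from $e_a$ to $e$ is unavoidable when $f$ saturates. Repeat one unit input $\mathbf u$ for $n$ steps, with $d(i)=\inf f$ and $\mathbf w\in\{-B\mathbf u^T,-2B\mathbf u^T\}$. Any estimates of $\mathbf u\mathbf w$ have error energy at least $nB^2/4$ for one of the two vectors. The noise energy is at most $n(f[-B]-\inf f)^2$. Letting $n\to\infty$ and then $B\to\infty$ rules out any analogue of (4) for $e_a$.

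The form of the PLA is also an obstacle. Let $\mathbf s_0,\dots,\mathbf s_M$ be unit row vectors with sum zero and mutual inner products $-1/M$. At each time, present one of them that satisfies $\mathbf s_j\mathbf w_{i-1}\le0$, together with $d(i)=f[z_1]$. After $n$ steps, let $\mathbf s_*$ be the least used vector and put $\mathbf w=-Mz_1\mathbf s_*^T$.

When $\mathbf u_i\ne\mathbf s_*$, we have $\mathbf u_i\mathbf w=z_1$, so $v(i)=0$ and $e(i)\ge g_0$. At the other times $|v(i)|\le g_1$. Hence (4) requires

$$\frac{nM}{M+1}g_0^2\le CL^2M^2z_1^2+\gamma^2\frac{n}{M+1}g_1^2 .$$

Letting $n\to\infty$ gives the following conclusion.

*Lemma 1:* Let $f$ be saturating. Suppose an algorithm predicts $f[\mathbf u_i\mathbf w_{i-1}]$, where $\mathbf w_{i-1}$ depends only on the data up to time $i-1$. If it satisfies (4) with $\lambda=\bar\mu$ and some finite $C$, then $\gamma\ge(g_0/g_1)\sqrt M$.

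The lemma covers the PLA with any causal step-size rule. We therefore turn to predictors that are not tied to a single weight estimate.

## III. A Dissipation Relation

Sections III and IV treat a *normalized problem*, in which $\|\mathbf u_i\|\le1$, $\|\mathbf w\|\le1$, and the sample weights equal one. The activation may vary with time. Thus $f_i$ is any nondecreasing 1-Lipschitz function, revealed together with $\mathbf u_i$. Write $y_i(\mathbf w)=f_i[\mathbf u_i\mathbf w]$.

Let $\mathcal P$ be the set of finitely supported probability distributions on the unit ball. They serve only as a design device. For a function $\Psi$ on $\mathcal P$, define

$$\operatorname{gap}\Psi(P,Q)=2\Psi\Big(\frac{P+Q}2\Big)-\Psi(P)-\Psi(Q).$$

We call $\Psi:\mathcal P\to[0,C_0]$ a *storage function of level* $\kappa\ge0$ if

$$(E_Py-E_Qy)^2\le\kappa\,(\operatorname{var}_Py+\operatorname{var}_Qy)+\operatorname{gap}\Psi(P,Q) \tag{5}$$

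for all $P,Q\in\mathcal P$ and all $y=f[\mathbf u\mathbf w]$ with $\|\mathbf u\|\le1$ and $f$ nondecreasing and 1-Lipschitz.

A storage function yields an algorithm. Define

$$J_i(\mathbf w)=C_0+\sum_{j=0}^i\Big[(\kappa+1)\big(d(j)-y_j(\mathbf w)\big)^2-\big(\hat y(j)-y_j(\mathbf w)\big)^2\Big]$$

and $S_i(P)=E_PJ_i-\Psi(P)$. We choose the predictions so that $S_i\ge0$ on $\mathcal P$. This holds for $i=-1$. Assume it for $i-1$, and set

$$r(P)=\sqrt{S_{i-1}(P)+\kappa\operatorname{var}_Py_i},\qquad \hat y(i)=\sup_{P\in\mathcal P}\big\{E_Py_i-r(P)\big\}. \tag{6}$$

Since $E_PJ_{i-1}$ is linear in $P$,

$$S_{i-1}(P)+S_{i-1}(Q)=2S_{i-1}\Big(\frac{P+Q}2\Big)+\operatorname{gap}\Psi(P,Q)\ge\operatorname{gap}\Psi(P,Q).$$

By (5), it follows that $|E_Py_i-E_Qy_i|\le r(P)+r(Q)$ for all $P,Q$. Hence $\hat y(i)$ is finite, and $|\hat y(i)-E_Qy_i|\le r(Q)$ for every $Q$. Whatever the value of $d(i)$, we then have

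$$S_i(Q)=r(Q)^2+(\kappa+1)\big(d(i)-E_Qy_i\big)^2-\big(\hat y(i)-E_Qy_i\big)^2\ge0 .$$

This completes the induction. Taking for $Q$ the point mass at $\mathbf w$ gives $J_N(\mathbf w)\ge0$, which is the following statement.

*Lemma 2:* If $\Psi:\mathcal P\to[0,C_0]$ is a storage function of level $\kappa$, then in the normalized problem the algorithm (6) satisfies, for every $N$,

$$\sum_{i=0}^Ne(i)^2\le C_0+(\kappa+1)\sum_{i=0}^Nv(i)^2 .$$

## IV. A Multiscale Analysis

We now construct a small storage function. The idea is as follows. Suppose $P$ and $Q$ predict different outputs, each with small variance. By monotonicity they lie mostly on opposite sides of a threshold, so their means differ unless rare tails cancel the difference. Such tails can be detected by observing $\mathbf w$ at a suitable scale, and the rarer they are, the smaller the coefficient that each scale needs.

### A. Gaussian Observations

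For $s>0$ and $\mathbf w\sim P$, let $p_s$ be the density of $\mathbf w+s\boldsymbol\xi$. Let $I_s(P)$ be the mutual information between $\mathbf w$ and $\mathbf w+s\boldsymbol\xi$. It equals the differential entropy of $p_s$ minus that of $s\boldsymbol\xi$. The Gaussian law maximizes entropy for a given second moment [19], and $\ln(1+x)\le\min(x,\sqrt x)$. Therefore

$$0\le I_s(P)\le\frac M2\ln\Big(1+\frac1{Ms^2}\Big)\le\min\Big(\frac1{2s^2},\frac{\sqrt M}{2s}\Big). \tag{7}$$

Fix $P,Q\in\mathcal P$, and define the Hellinger distance $h(s)$ by $h(s)^2=\int(\sqrt{p_s}-\sqrt{q_s})^2$. The gap of $I_s$ is the sum of the relative entropies of $p_s$ and $q_s$ with respect to their average. Relative entropy dominates the squared Hellinger distance [20], so the triangle inequality gives

$$\operatorname{gap}I_s(P,Q)\ge\tfrac12h(s)^2. \tag{8}$$

Let $\mathbf m_P=E_P\mathbf w$ and $V(P)=E_P\|\mathbf w-\mathbf m_P\|^2\le1$. Direct expansion gives

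$$\operatorname{gap}V(P,Q)=\tfrac12\|\mathbf m_P-\mathbf m_Q\|^2. \tag{9}$$

For $\|\mathbf u\|\le1$, the scalar $X=\mathbf u\mathbf w+s\xi$ can be generated by applying $\mathbf u$ to $\mathbf w+s\boldsymbol\xi$ and adding independent Gaussian noise. By data processing, its densities $p$ and $q$ under $P$ and $Q$ are at Hellinger distance at most $h(s)$. Now

$$q-p\ge2\sqrt p\,(\sqrt q-\sqrt p),\qquad |q-p|=(\sqrt q+\sqrt p)\,|\sqrt q-\sqrt p| .$$

The Cauchy–Schwarz inequality therefore yields

$$E_QG(X)-E_PG(X)\ge-2h(s)\sqrt{E_PG(X)^2}\qquad\text{for }G\ge0, \tag{10}$$

$$|E_QG(X)-E_PG(X)|\le2h(s)\sup|G|\qquad\text{for bounded }G. \tag{11}$$

### B. A One-Sided Tail Bound

Set

$$K=5+\lceil\tfrac12\log_2M\rceil,\qquad\theta_k=2^{2-k}\quad(0\le k\le K),$$

so that $\theta_K\le1/(8\sqrt M)$. Let $\alpha\ge2$ be the smallest number for which

$$\epsilon:=E\big[(2+|\xi|)^2\,1[|\xi|>\alpha/2]\big]\le K^{-3}.$$

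The Cauchy–Schwarz inequality and the Gaussian tail bound give $\epsilon\le ce^{-\alpha^2/16}$. Hence $\alpha^2\le c\ln K$. Put

$$h_k=h(\theta_k/\alpha),\qquad D^2=\sum_{k=0}^K\theta_k^2h_k^2 .$$

Let $z=\mathbf u\mathbf w-t$, where $\|\mathbf u\|\le1$ and $|t|\le1$. We wish to bound $E_Qz_+-E_Pz_+$ from below. Define

$$\psi(x)=x\,1[x>1],\qquad X_k=\frac z{\theta_k}+\frac\xi\alpha,\qquad\psi_k(z)=\theta_kE_\xi\,\psi(X_k).$$

Inequalities (10) and (11) apply to functions of $X_k$, with distance $h_k$. Since $|\psi(x)-x_+|\le1$,

$$|\psi_K(z)-z_+|\le\theta_K(1+E|\xi|/\alpha)\le2\theta_K. \tag{12}$$

We expand $\psi_K=\psi_0+\sum_{k=1}^K(\psi_k-\psi_{k-1})$ and estimate each term.

*The coarsest scale.* Since $z/\theta_0\le1/2$, the event $X_0>1$ forces $\xi>\alpha/2$. Thus $E_P\psi(X_0)^2\le\epsilon$, and (10) gives

$$E_Q\psi_0-E_P\psi_0\ge-2\theta_0h_0\sqrt\epsilon. \tag{13}$$

*The differences.* Let $\zeta=\sqrt3\,\xi'/\alpha$. Because $\theta_{k-1}=2\theta_k$ and $2\xi$ has the same law as $\xi+\sqrt3\,\xi'$,

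$$\psi_k(z)-\psi_{k-1}(z)=\theta_kE_\xi\,G(X_k),\qquad G(x)=\psi(x)-E\big[(x+\zeta)\,1[x+\zeta>2]\big].$$

Note that $|\zeta|\le|\xi'|$, and that $|\zeta|>1$ implies $|\xi'|>\alpha/2$. We obtain three estimates.

1) If $x\le1$, then $x+\zeta>2$ forces $\zeta>1$. Hence $-\epsilon\le G(x)\le0$.
2) If $x>1$, then $G(x)=E[(x+\zeta)1[x+\zeta\le2]]$, because $E\zeta=0$. The integrand is negative only when $\zeta<-1$, and it is then at least $-|\zeta|$. Hence $-\epsilon\le G(x)\le2$.
3) If $x>3$, the same formula gives $G(x)\le2\Pr(\zeta<-1)\le\epsilon$.

Consequently $G=G_1+G_2$, where $0\le G_1(x)\le2\cdot1[1<x\le3]$ and $|G_2|\le\epsilon$.

Let $\rho_k=P(\theta_k/2<z\le4\theta_k)$. Under $P$, the event $1<X_k\le3$ has probability at most $\rho_k+\epsilon$. Applying (10) to $G_1$ and (11) to $G_2$ gives

$$(E_Q-E_P)(\psi_k-\psi_{k-1})\ge-\theta_kh_k\big(4\sqrt{\rho_k+\epsilon}+2\epsilon\big)\ge-6\theta_kh_k\sqrt{\rho_k+\epsilon}. \tag{14}$$

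*Summation.* A positive number lies in at most three of the intervals $(\theta_k/2,4\theta_k]$. Hence

$$\sum_{k=0}^K(\rho_k+\epsilon)\le3\big(P(z>0)+K^{-2}\big).$$

We add (13) and (14), apply the Cauchy–Schwarz inequality, and use (12). Since $6\sqrt3<11$, this proves the next lemma.

*Lemma 3:* For $z=\mathbf u\mathbf w-t$ with $\|\mathbf u\|\le1$ and $|t|\le1$,

$$E_Qz_+-E_Pz_+\ge-11D\sqrt{P(z>0)+K^{-2}}-4\theta_K .$$

### C. The Storage Function

Let $\kappa\ge128$ and $\tau=16/\kappa+K^{-2}$. Define

$$\Psi_0=2^{15}\sum_{j\ge0}4^{-j}I_{2^{-j}},\qquad \Psi_1=2^{15}\Big[V+\tau\sum_{k=0}^K\theta_k^2I_{\theta_k/\alpha}+\sum_{j:\,2^{-j}\le M^{-1/2}}4^{-j}I_{2^{-j}}\Big].$$

By (7), the last sum is at most one. Also, each $4^{-j}I_{2^{-j}}$ is at most $1/2$, and each $\theta_k^2I_{\theta_k/\alpha}$ is at most $\alpha^2/2$. Thus

$$0\le\Psi_0\le c\ln M,\qquad0\le\Psi_1\le2^{15}\Big[2+\frac{\tau(K+1)\alpha^2}2\Big]\le c\Big(1+\frac{\ln M\ln\ln M}\kappa\Big). \tag{15}$$

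We verify (5) for both functions. By (8) and (9), every term in them has a nonnegative gap. By symmetry we may therefore assume that $\delta=E_Qy-E_Py$ is positive and that $\delta^2>\kappa(\operatorname{var}_Py+\operatorname{var}_Qy)$.

By continuity, there are $t_1,t_2\in[-1,1]$ with

$$f[t_1]=E_Py+\delta/4,\qquad f[t_2]=E_Qy-\delta/4 .$$

Since $f$ is nondecreasing and 1-Lipschitz, $t_2-t_1\ge\delta/2$. Monotonicity and Chebyshev's inequality give

$$P(\mathbf u\mathbf w>t_1)+Q(\mathbf u\mathbf w<t_2)\le16/\kappa\le1/8. \tag{16}$$

*Separation at the scale of $\delta$.* Since $\delta\le2$, there is $j\ge0$ with $\delta/16<2^{-j}\le\delta/8$. Consider the event

$$\mathbf u\mathbf w+2^{-j}\xi>(t_1+t_2)/2 .$$

By (16), its probabilities under $Q$ and $P$ differ by at least $7/8-\Pr(|\xi|\ge2)>1/2$. Applying (11) to its indicator minus $1/2$ gives $h(2^{-j})\ge1/2$. Hence

$$\delta^2\le2^{10}\,4^{-j}h(2^{-j})^2 .$$

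By (8), this proves (5) for $\Psi_0$. It also proves (5) for $\Psi_1$ when $2^{-j}\le M^{-1/2}$.

*Separation of the means.* In the remaining case, $\delta>8/\sqrt M\ge64\theta_K$. Let $\operatorname{clip}$ denote projection onto $[t_1,t_2]$, and write

$$\mathbf u\mathbf w=\operatorname{clip}(\mathbf u\mathbf w)+(\mathbf u\mathbf w-t_2)_+-(t_1-\mathbf u\mathbf w)_+ .$$

Apply $E_Q-E_P$ to this identity. By (16), the first term contributes at least $\frac78(t_2-t_1)\ge7\delta/16$. For the second term, use Lemma 3 with $t=t_2$. For the third, use it with $(Q,P,-\mathbf u,-t_1)$ in place of $(P,Q,\mathbf u,t)$. In both uses, the probability under the square root is at most $16/\kappa$, by (16). Therefore

$$\|\mathbf m_Q-\mathbf m_P\|\ge\frac{7\delta}{16}-22D\sqrt\tau-8\theta_K\ge\frac\delta4-22D\sqrt\tau .$$

It follows from (8) and (9) that

$$\delta^2\le32\|\mathbf m_Q-\mathbf m_P\|^2+2^{14}\tau D^2\le\operatorname{gap}\Psi_1(P,Q).$$

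This completes the verification. Choosing the function with the smaller bound in (15), we obtain the following.

*Lemma 4:* For every $\kappa\ge128$, there is a storage function of level $\kappa$ with values in $[0,C_0]$, where

$$1\le C_0\le c\Big[1+\ln M\cdot\min\Big(1,\frac{\ln\ln M}\kappa\Big)\Big].$$

## V. $l_2$-Stability Without a Small Gain Condition

It remains to remove the restriction $\|\mathbf w\|\le1$. Put $\Gamma=\kappa+1$. For $B>0$, apply Lemmas 2 and 4 to the activations $f_i[Bz]/B$ and the references $d(i)/B$. This gives an algorithm $\mathcal A_B$ with

$$\sum e(i)^2\le C_0B^2+\Gamma\sum v(i)^2\qquad\text{whenever }\|\mathbf w\|\le B. \tag{17}$$

We project its outputs onto $[f_i[0]-B,f_i[0]+B]$, leaving its internal recursion unchanged. This preserves (17). Let $\mathcal A_0$ predict $f_i[0]$, so that (17) also holds for $B=0$.

Define $\Lambda_{-1}=0$ and the nondecreasing sequence

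$$\Lambda_i=\min_{\mathbf w'\in\mathbb R^M}\Big\{\|\mathbf w'\|^2+\frac\Gamma{C_0}\sum_{j=0}^i\big(d(j)-y_j(\mathbf w')\big)^2\Big\}.$$

At time $i$, use the prediction of $\mathcal A_B$, run on all the data from time zero. Here $B=0$ if $\Lambda_{i-1}=0$. Otherwise, $B$ is the smallest number $2^k$, $k\in\mathbb Z$, with $B^2\ge\Lambda_{i-1}$. In both cases $\Lambda_{i-1}\le B^2\le4\Lambda_{i-1}$.

Divide $\{0,\dots,N\}$ into maximal intervals on which $B$ is constant. Consider one such interval, with last index $n$.

The minimizer for $\Lambda_{n-1}$ has norm at most $B$, and it explains the data before time $n$ with noise energy at most $C_0B^2/\Gamma$. Apply (17) to this vector, and use $(e+v)^2\le2e^2+2v^2$. The residuals $d(i)-\hat y(i)$ in the interval, apart from the last one, then have energy at most $6C_0B^2\le24C_0\Lambda_n$.

For the last residual, let $\mathbf w'$ be the minimizer for $\Lambda_n$. Then

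$$|d(n)-\hat y(n)|\le|d(n)-y_n(\mathbf w')|+\|\mathbf w'\|+B\le4\sqrt{C_0\Lambda_n}.$$

The interval thus contributes at most $40C_0\Lambda_n$ to the residual energy.

For every interval but the last, $\Lambda_n$ is at most the next value of $B^2$. These values are distinct powers of four, none larger than $4\Lambda_N$. The sum of $\Lambda_n$ over all the intervals is therefore at most $(16/3+1)\Lambda_N\le7\Lambda_N$. Since $C_0\Lambda_N\le C_0\|\mathbf w\|^2+\Gamma\sum v(i)^2$, we conclude that, for every $\mathbf w\in\mathbb R^M$,

$$\sum e(i)^2\le560\,C_0\Lambda_N+2\sum v(i)^2\le600\Big(C_0\|\mathbf w\|^2+\kappa\sum v(i)^2\Big).$$

Finally, we return to the model (1) with admissible weights. Apply the last bound to the inputs $\sqrt{\lambda(i)}\,\mathbf u_i$, the references $\sqrt{\lambda(i)}\,d(i)$, the weight vector $L\mathbf w$, and the activations

$$f_i[z]=\sqrt{\lambda(i)}\;f\Big[\frac z{L\sqrt{\lambda(i)}}\Big],$$

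which are nondecreasing and 1-Lipschitz. Divide the resulting predictions by $\sqrt{\lambda(i)}$, and take $\kappa=\gamma^2/600$. This establishes our main result.

*Theorem 1:* There is an absolute constant $c_1\ge1$ with the following property. Let $f$ be nondecreasing and $L$-Lipschitz, let $M\ge16$, and let $\gamma^2\ge c_1$. Then the algorithm above satisfies

$$\|e\|_\lambda^2\le c_1\Big[1+\ln M\cdot\min\Big(1,\frac{\ln\ln M}{\gamma^2}\Big)\Big]L^2\|\mathbf w\|^2+\gamma^2\|v\|_\lambda^2 \tag{18}$$

for all $N$, all $\mathbf w\in\mathbb R^M$, all inputs and noise sequences, and all admissible weights.

In particular, with $\gamma_M^2=2c_1\sqrt{\ln M\ln\ln M}$,

$$\|e\|_\lambda^2\le\gamma_M^2\big(L^2\|\mathbf w\|^2+\|v\|_\lambda^2\big). \tag{19}$$

Unlike (3), these bounds contain no factor that depends on the trajectory. Noise of finite weighted energy always produces an output error of finite weighted energy.

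## VI. The Optimal Gain

We now show that (18) is close to the best possible. The construction forces errors at about $\ln M$ successive scales, using a single weight vector of norm at most one. In each batch of $m$ samples, at most one is noisy.

Let $f$ be saturating, with $z_1,g_0,g_1$ as in (2). Fix an algorithm that satisfies (4) with $\lambda=\bar\mu$ and $\gamma\ge1$. One noiseless sample, with a unit input $\mathbf u$ and $\mathbf w\in\{0,z_1\mathbf u^T\}$, shows that

$$CL^2\ge g_0^2/(4z_1^2). \tag{20}$$

Choose $m=2^n$ with

$$16\gamma^2g_1^2/g_0^2\le m<32\gamma^2g_1^2/g_0^2, \tag{21}$$

and assume for the moment that $20m^2\le\sqrt M$.

### A. Frames

Let $\Omega=\{0,1\}^n$. For $0\le j\le n$, write $x\sim_jx'$ if the first $n-j$ bits of $x$ and $x'$ agree. For $1\le j\le n$, put

$$\chi_j(x,x')=2\cdot1[x\sim_{j-1}x']-1[x\sim_jx'].$$

Thus $\chi_j(x,x')=0$ unless $x\sim_jx'$. In that case it equals $+1$ or $-1$, according as the $j$th bits from the end agree or differ. Telescoping gives the Haar expansion

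$$\sum_{j=1}^n2^{-j}\chi_j(x,x')=1[x=x']-\frac1m. \tag{22}$$

By a *frame* we mean a family of vectors $\boldsymbol\phi_j(x)$, for $1\le j\le n$ and $x\in\Omega$, such that

$$\boldsymbol\phi_j(x)^T\boldsymbol\phi_k(x')=1[j=k]\,\chi_j(x,x').$$

A frame exists in $\mathbb R^{m-1}$. Assign one coordinate to each binary string of length less than $n$. Let $\boldsymbol\phi_j(x)$ be the coordinate vector of the first $n-j$ bits of $x$, with its sign determined by the next bit.

### B. A Tree of Scales

Put

$$\omega_j=\tfrac14(4/5)^j,\qquad\beta_j=2^{-j-1}\omega_j\quad(1\le j\le n),\qquad\beta_0=1-\tfrac12\sum_{j=1}^n\omega_j .$$

Then $\sum\omega_j\le1$ and $1/2\le\beta_0\le9/10$.

Grow a tree from a root of mass one. A node $\nu$ of mass $\pi_\nu\ge M^{-1/4}$ is internal. It has one child for each binary string $\sigma$ of length $0\le|\sigma|\le n$, and that child has mass $\beta_{|\sigma|}\pi_\nu$. The masses of the children add up to $\pi_\nu$. Nodes of mass below $M^{-1/4}$ are leaves.

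The squared masses at depth $t$ add up to at most $(9/10)^t$. Hence there are at most $10\sqrt M$ internal nodes and at most $20m\sqrt M$ leaves. Since $20m^2\sqrt M\le M$, we can give each leaf a frame on its own set of coordinates in $\mathbb R^M$.

We also need the total mass of the internal nodes. Since $1/\beta_j=8(5/2)^j$ for $j\ge1$, and $\sum j\omega_j\le5$,

$$\sum_\sigma\beta_{|\sigma|}\ln\frac1{\beta_{|\sigma|}}\le\frac1e+\frac12\Big(\ln8+5\ln\frac52\Big)<4 .$$

Descend the untruncated tree at random, choosing child $\sigma$ with probability $\beta_{|\sigma|}$. After $t$ steps, the expected value of $\ln(1/\pi_\nu)$ is at most $4t$. By Markov's inequality, if $t\le(\ln M)/32$, the node reached is internal with probability at least $1/2$. Summing over these depths gives

$$\Pi:=\sum_{\nu\text{ internal}}\pi_\nu\ge\frac{\ln M}{64}. \tag{23}$$

### C. The Training Sequence

Visit the internal nodes, children before parents. When $\nu$ is visited, its children already have frames $\boldsymbol\phi^\sigma$, which lie in mutually orthogonal coordinate subspaces. Let $x[j]$ denote the string of the last $j$ bits of $x$. For $x\in\Omega$, define

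$$\mathbf q_x=\sum_{j=1}^n\frac{2^{-j}}{\sqrt{\omega_j}}\Bigg[\frac{\boldsymbol\phi_j^{\emptyset}(x)}{\sqrt{\beta_0}}+\frac{\boldsymbol\phi_j^{x[j]}(x)}{\sqrt{\beta_j}}\Bigg].$$

The $2n$ frame vectors in this sum are orthonormal. Hence $R=\|\mathbf q_x\|^2$ depends on neither $x$ nor $\nu$, and

$$R\le\sum_{j\ge1}\big[8(5/16)^j+32(25/32)^j\big]<120 .$$

For each $x\in\Omega$ in turn, present the input

$$\mathbf u=-\frac{mz_1}{2\sqrt{\pi_\nu}}\,\mathbf q_x^T,\qquad\text{for which}\qquad\bar\mu=\frac{4\pi_\nu}{m^2z_1^2R}. \tag{24}$$

If the prediction is at most $(f[0]+f[z_1])/2$, set $s_x=1$ and $d=f[z_1]$. Otherwise set $s_x=-1$ and $d=f[0]$. In both cases $|d-\hat y|\ge g_0/2$.

After these $m$ samples, we define permutations $T_\sigma$ of $\Omega$. Let $T_\emptyset$ be the identity. For $|\sigma|=j\ge1$, the map $T_\sigma$ flips the $j$th bit from the end of $x'$ exactly when $s_x=-1$, where $x$ consists of the first $n-j$ bits of $x'$ followed by $\sigma$.

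The decision to flip depends only on the first $n-j$ bits. Hence $T_\sigma$ is an involution that preserves every relation $\sim_k$, and therefore every $\chi_k$. Moreover,

$$\chi_j(x,T_{x[j]}x')=s_x\,\chi_j(x,x'). \tag{25}$$

Indeed, both sides vanish unless $x\sim_jx'$, and in that case the flip is governed by $s_x$. We now give $\nu$ the vectors

$$\boldsymbol\phi_j^\nu(x')=\sum_\sigma\sqrt{\beta_{|\sigma|}}\;\boldsymbol\phi_j^\sigma(T_\sigma x'). \tag{26}$$

They form a frame, because the children's subspaces are orthogonal, each $T_\sigma$ preserves $\chi_j$, and the numbers $\beta_{|\sigma|}$ add up to one.

When the root has been processed, fix any $x_0\in\Omega$ and set

$$\mathbf w=\sum_{j=1}^n\sqrt{\omega_j}\,\boldsymbol\phi_j^{\rm root}(x_0).$$

Then $\|\mathbf w\|\le1$. The noise is defined by (1). This is legitimate because the algorithm sees only the inputs and the references.

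### D. The Energy Balance

By (26) and induction from the root, the part of $\mathbf w$ on the coordinates below $\nu$ equals

$$\sqrt{\pi_\nu}\sum_j\sqrt{\omega_j}\,\boldsymbol\phi_j^\nu(x_\nu)$$

for some $x_\nu\in\Omega$. From (25), (26) and (22),

$$\mathbf q_x^T\mathbf w=\sqrt{\pi_\nu}\,(1+s_x)\sum_j2^{-j}\chi_j(x,x_\nu)=\sqrt{\pi_\nu}\,(1+s_x)\Big(1[x=x_\nu]-\frac1m\Big).$$

The input (24) therefore satisfies

$$\mathbf u\mathbf w=z_1\,\frac{1+s_x}2\,\big(1-m\cdot1[x=x_\nu]\big).$$

For the $m-1$ samples with $x\ne x_\nu$, the reference is exact and $|e|\ge g_0/2$. For the remaining sample, $|v|\le g_1$. Summing over the internal nodes and using (4), (21) and (23), we find

$$CL^2\ge\frac{4\Pi}{m^2z_1^2R}\Big[\frac{(m-1)g_0^2}4-\gamma^2g_1^2\Big]\ge\frac{\Pi g_0^2}{4mz_1^2R}\ge\frac{g_0^4}{10^6z_1^2g_1^2}\cdot\frac{\ln M}{\gamma^2}.$$

If instead $20m^2>\sqrt M$, then (21) gives $\ln M/\gamma^2\le c\,g_1^2/g_0^2$, and (20) already provides a bound of the same form. Combining these estimates with (20) proves the following.

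*Theorem 2:* Let $f$ be nondecreasing, $L$-Lipschitz and saturating. There is $c_f>0$, depending only on $f$ and $L$, such that every deterministic algorithm that satisfies (4) in dimension $M\ge16$, with $\lambda=\bar\mu$ and $\gamma\ge1$, has

$$C\ge c_f\Big(1+\frac{\ln M}{\gamma^2}\Big).$$

The inputs (24) have widely different norms, as the normalization of [1] permits. For the rectifier they can be rescaled to unit norm, by homogeneity. For the sigmoid, we do not claim Theorem 2 for inputs restricted to unit norm.

For $\gamma^2\ge c_1$, Theorems 1 and 2 determine the least $C$ to within a factor of order $\ln\ln M$. They agree up to constants in two regimes. For each fixed $\gamma^2\ge c_1$, the least $C$ is of order $\ln M$. For $\gamma^2\ge c_1\ln M\ln\ln M$, it is of order one.

Now let $\gamma_{\rm opt}(f,M)$ be the infimum of the numbers $\gamma$ for which some algorithm guarantees

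$$\|e\|_{\bar\mu}^2\le\gamma^2\big(L^2\|\mathbf w\|^2+\|v\|_{\bar\mu}^2\big).$$

If such a $\gamma$ has $\gamma^2\le\sqrt{\ln M}$, then (4) holds with $C=\gamma^2$ and noise coefficient $\sqrt{\ln M}$. Theorem 2 then gives $\gamma^2\ge c_f\sqrt{\ln M}$. Together with (19), this yields the following.

*Corollary 1:* For every nondecreasing, $L$-Lipschitz, saturating $f$, there is $c_f'>0$ such that, for all $M\ge16$,

$$c_f'\,(\ln M)^{1/4}\le\gamma_{\rm opt}(f,M)\le\sqrt{2c_1}\,(\ln M\ln\ln M)^{1/4}.$$

## VII. Dynamic Neural Networks

Consider the output feedback network of [18], in the form studied in [1]:

$$y(i)=f\Big[\sum_{k=1}^na_ky(i-k)+\mathbf x_i\mathbf b\Big],\qquad d(i)=y(i)+v(i). \tag{27}$$

The values $y(i)$ for $i<0$ are assumed known. The unknown vector is $\mathbf w^T=[\mathbf a^T\ \mathbf b^T]$, of dimension $M$. Let $\|A\|_\infty=\max_\omega|\sum_ka_ke^{-jk\omega}|$ be the peak gain of the feedback filter $A$. The sufficient condition of [1], in its data-independent form, requires $\operatorname{Re}A(e^{j\omega})<1/L$ at all frequencies.

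Let $\bar d(i)$ be the projection of $d(i)$ onto the closure of the range of $f$, and put $\bar d(i)=y(i)$ for $i<0$. Then $|\bar d(i)-y(i)|\le|v(i)|$. Use the regressor

$$\mathbf u_i=[\,\bar d(i-1)\ \cdots\ \bar d(i-n)\quad\mathbf x_i\,]. \tag{28}$$

With $\tilde v(i)=y(i)-f[\mathbf u_i\mathbf w]$, the data follow the static model (1) with noise $v+\tilde v$. Furthermore,

$$|\tilde v(i)|\le L\Big|\sum_{k=1}^na_k\big(y(i-k)-\bar d(i-k)\big)\Big| .$$

By causality and Parseval's identity, for every $N$,

$$\sum_{i=0}^N\tilde v(i)^2\le L^2\|A\|_\infty^2\sum_{i=0}^Nv(i)^2 .$$

A positive nonincreasing sequence $\lambda$ on $\{0,\dots,N\}$ is a nonnegative combination of indicators of initial intervals. For such weights it follows that $\|\tilde v\|_\lambda\le L\|A\|_\infty\|v\|_\lambda$. By (19) and the triangle inequality,

$$\|y-\hat y\|_\lambda\le\|\tilde v\|_\lambda+\gamma_M\big(L\|\mathbf w\|+\|v\|_\lambda+\|\tilde v\|_\lambda\big).$$

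Since $\gamma_M\ge1$, we arrive at the following result.

*Theorem 3:* Consider the network (27), with known initial state and nondecreasing $L$-Lipschitz $f$. Let $\lambda$ be nonincreasing and admissible for the regressors (28). Then the algorithm of Section V satisfies, for all $\mathbf a$, $\mathbf b$, inputs, noise sequences and $N$,

$$\|y-\hat y\|_\lambda\le\gamma_M\Big[L\|\mathbf w\|+\big(1+2L\|A\|_\infty\big)\|v\|_\lambda\Big],\qquad\gamma_M=\sqrt{2c_1}\,(\ln M\ln\ln M)^{1/4}.$$

One may always take $\lambda(i)=1/\max(1,\|\mathbf u_0\|^2,\dots,\|\mathbf u_i\|^2)$. If $f$ is bounded and the inputs have a known bound, a constant weight is admissible. The algorithm does not need to know $\|A\|_\infty$. Neither positive realness nor stability of the network is assumed.

## VIII. Concluding Remarks

The trajectory-dependent factor $1/(1-\Delta(N))$ of [1] can be replaced, for the output error and a different predictor, by a number that depends only on the dimension. This holds for every nondecreasing Lipschitz activation. For saturating activations and the normalization of [1], the best such number is $(\ln M)^{1/4+o(1)}$, whereas no step-size rule brings the PLA below order $\sqrt M$.

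Two questions remain open. First, the bounds of Corollary 1 differ by a factor $(\ln\ln M)^{1/4}$. It enters through the Gaussian tails in Lemma 3, and we do not know whether it can be removed. Second, the rule (6) optimizes over distributions, and our constants are large. The results therefore describe what causal training can achieve, but they do not supply a practical substitute for the PLA. Hardness results for constant-factor approximation [21] suggest that a comparable gain may be difficult to reach in polynomial time.

## References

[1] M. Rupp and A. H. Sayed, "Supervised learning of perceptron and output feedback dynamic networks: A feedback analysis via the small gain theorem," *IEEE Trans. Neural Networks*, vol. 8, no. 3, pp. 612–622, 1997.

[2] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, pp. 267–280, 1996.

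[3] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality criteria for LMS and backpropagation," in *Advances in Neural Information Processing Systems 6*, 1994, pp. 351–358.

[4] B. Hassibi and T. Kailath, "$H^\infty$ optimal training algorithms and their relation to backpropagation," in *Advances in Neural Information Processing Systems 7*, 1995.

[5] D. P. Helmbold, J. Kivinen, and M. K. Warmuth, "Relative loss bounds for single neurons," *IEEE Trans. Neural Networks*, vol. 10, no. 6, 1999.

[6] N. Azizan and B. Hassibi, "Stochastic gradient/mirror descent: Minimax optimality and implicit regularization," in *Proc. ICLR*, 2019, arXiv:1806.00952.

[7] A. T. Kalai and R. Sastry, "The Isotron algorithm: High-dimensional isotonic regression," in *Proc. COLT*, 2009.

[8] I. Doron-Arad, I. Mehalel, and E. Mossel, "Online realizable regression and applications for ReLU networks," in *Proc. COLT*, 2026, arXiv:2602.19172.

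[9] A. Rakhlin and K. Sridharan, "Online non-parametric regression," in *Proc. COLT*, 2014.

[10] A. Block, Y. Dagan, and A. Rakhlin, "Majorizing measures, sequential complexities, and online learning," in *Proc. COLT*, 2021, arXiv:2102.01729.

[11] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning a single neuron with adversarial label noise via gradient descent," in *Proc. COLT*, 2022, arXiv:2206.08918.

[12] P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas, "Robustly learning monotone single-index models," 2025, arXiv:2508.04670.

[13] M. R. James and J. S. Baras, "Robust $H_\infty$ output feedback control for nonlinear systems," *IEEE Trans. Automat. Contr.*, vol. 40, 1995.

[14] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," in *Proc. COLT*, 2009.

[15] G. Lugosi and G. Neu, "Online-to-PAC conversions: Generalization bounds via regret analysis," 2023, arXiv:2305.19674.

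[16] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *Advances in Neural Information Processing Systems 31*, 2018.

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[18] K. S. Narendra and K. Parthasarathy, "Identification and control of dynamical systems using neural networks," *IEEE Trans. Neural Networks*, vol. 1, pp. 4–27, 1990.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[21] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren, "Hardness of learning a single neuron with adversarial label noise," in *Proc. AISTATS*, 2022.
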